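\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Random right-hand sides and worst-case GMRES for sectorial matrices,
with application to double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioners are often compared by solving one system with a random
solution. In this paper we determine how far such a test can underestimate the
number of GMRES steps needed for other right-hand sides, when the scaled
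resolvent of the preconditioned matrix is bounded by $M$ outside a sector
$|\arg z|<\omega$, with $\pi/2\le\omega<\pi$. Let the tolerance be polynomially
small in the dimension, in $M$ and in the condition number of the system. Outside
an event of small probability, if the test takes $k$ steps, then every
right-hand side takes $O(k\log k)$ steps when $\omega=\pi/2$, and
$O(k^\tau\log^2(kM))$ steps, for any $\tau>3-\pi/\omega$, when $\omega>\pi/2$.
We construct complex matrices which show that neither the factor $\log k$ nor
the exponent $3-\pi/\omega$ can be improved. The first bound applies to a block
triangular preconditioner for double saddle point problems with arbitrary
symmetric positive definite approximations of the blocks. The second applies,
with any $\tau>3/2$, to a preconditioner of constraint type under a one-sided
condition on the Schur complement approximation.
\end{abstract}

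\section{Introduction}
The subject of this paper is what one run of GMRES \cite{SS} reveals about a
preconditioner. Our motivating problem is the double saddle point system
\begin{equation}\label{system}
\cA w\equiv\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&0\end{pmatrix}w=b,
\end{equation}
in which $A$ is symmetric positive definite (SPD) and $B$, $C$ are real matrices
of full row rank. This structure occurs in constrained least squares and
quadratic programming, and a closely related one in Stokes--Darcy flow; see
\cite{BBMH,BB} and their references.

Bakrani Balani, Bergamaschi, Mart\'inez and Hajarian \cite{BBMH} compared
several block preconditioners for \eqref{system}. We consider the following
inexact forms of their two most successful ones:
\begin{equation}\label{prec}
\cQ_{3,+}=\begin{pmatrix}\widehat A&B^T&0\\0&-\widehat S&C^T\\0&0&\widehat X\end{pmatrix},
\qquad
\cQ_5=\begin{pmatrix}\widehat A&B^T&0\\B&B\widehat A^{-1}B^T-\widehat S&0\\0&0&\widehat X\end{pmatrix}.
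\end{equation}
Here $\widehat A$, $\widehat S$, $\widehat X$ are SPD approximations of $A$ and
of the two Schur complements. For $\cQ_{3,+}$ it is shown in \cite{BBMH} that
the real eigenvalues of the preconditioned matrix are positive and that the
others satisfy $|\lambda-1|<1$.

The experiments in \cite{BBMH} also contain a warning. On a problem with about
two million unknowns whose solution is the vector of all ones, an inexact form
of the preconditioner in \cite{ASB} took 12 iterations and $\cQ_{3,+}$ took 41.
With a random solution the counts were 116 and 52. It is natural to trust the
second comparison. This raises the question whether fast convergence for a
random right-hand side implies fast convergence for all the others.

To state the question precisely, let $T\in\CC^{n\times n}$ be nonsingular, for
instance $T=\cA\cQ^{-1}$, and let $\PP_k$ be the space of polynomials of degree
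at most $k$. The GMRES, worst-case GMRES and ideal GMRES \cite{GT} residuals are
\begin{equation}\label{three}
\rho_k(b)=\min_{\substack{p\in\PP_k\\p(0)=1}}\frac{\|p(T)b\|}{\|b\|}
\ \le\ \psi_k=\max_{b\ne0}\rho_k(b)
\ \le\ \varphi_k=\min_{\substack{p\in\PP_k\\p(0)=1}}\|p(T)\|.
\end{equation}
For a normal matrix and a Gaussian $b$, the three quantities agree with high
probability up to a factor polynomial in $n$, because $b$ has a sizeable
component along each eigenvector. Arguments through eigenvectors, such as those
in \cite{TPW}, are of little help for $\cQ_{3,+}$, whose exact version produces
nontrivial Jordan blocks.

For nonnormal matrices the eigenvalues do not determine the convergence
\cite{GPS}. The last inequality in \eqref{three} can be strict \cite{FJKM,FLT},
and Toh \cite{Toh} showed that $\psi_k/\varphi_k$ can be arbitrarily small.
Bounds from the field of values and related sets \cite{LW,BB,CG}, or from
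pseudospectra \cite{TE}, estimate the residual from above, and each kind can be
very pessimistic \cite{Embree}. Chen, Greenbaum and Trogdon \cite{CGT} compare
independent and adversarial right-hand sides for shifted Ginibre matrices. More
recently, Chen et al.\ \cite{CEMMU} related the cost of solving linear systems to
the angle of a wedge free of eigenvalues. Their results concern the hardest
matrix in a class, whereas here the matrix is fixed and the right-hand side
varies.

We show that the answer is governed by an angle. Put
$\Sigma_\omega=\{z\ne0:|\arg z|<\omega\}$ and call $T$
\emph{$(\omega,M)$-sectorial} if
\begin{equation}\label{sect}
\|T\|\,\|(zI-T)^{-1}\|\le M\qquad\text{for all }z\notin\Sigma_\omega .
\end{equation}
This condition allows the field of values to contain the origin. Outside an
event of small probability, if a random right-hand side reaches a polynomially
small tolerance in $k$ steps, then ideal GMRES reaches the same tolerance in
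\begin{equation}\label{law}
O(k\log k)\ \text{ steps if }\omega=\frac\pi2,\qquad
O\big(k^\tau\log^2(kM)\big)\ \text{ steps if }\frac\pi2<\omega<\pi,\ \ \tau>3-\frac\pi\omega .
\end{equation}
The factor $\log k$ and the exponent $3-\pi/\omega$ are optimal among complex
matrices, already for worst-case GMRES. The preconditioner $\cQ_{3,+}$ always
falls under the first case. If $\widehat S-B\widehat A^{-1}B^T$ is positive
semidefinite, then $\cQ_5$ falls under the second with any $\tau>3/2$. All
results are for full GMRES in exact arithmetic with a fixed preconditioner.

The paper is organized as follows. In section \ref{sec2} we verify \eqref{sect}
for the two preconditioners. In section \ref{sec3} we prove \eqref{law} and apply
it to \eqref{system}. The examples which establish sharpness are built in section
\ref{sec4}, and section \ref{sec5} contains our conclusions.

\section{Block preconditioners and resolvent analysis}\label{sec2}
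The symbol $\|\cdot\|$ denotes the Euclidean norm and $\kappa(\cdot)$ the
associated condition number. We write $R(z)=(zI-T)^{-1}$, with $\|R(z)\|=\infty$
at the eigenvalues. Let $\cD=\diag(\widehat A,\widehat S,\widehat X)$, and let
$\varkappa\ge2$ be an upper bound for the norms of $\cA$, $\cA^{-1}$, $\cD$ and
$\cD^{-1}$. In this section a quantity is called \emph{moderate} if it is bounded
by a fixed power of $\varkappa$. As in \cite{BBMH}, we work with the scaled blocks
\[
\tilde A=\widehat A^{-1/2}A\widehat A^{-1/2},\qquad
\tilde B=\widehat S^{-1/2}B\widehat A^{-1/2},\qquad
\tilde C=\widehat X^{-1/2}C\widehat S^{-1/2}.
\]

\begin{Theorem}\label{ThQ3}
Suppose that $A,\widehat A,\widehat S,\widehat X$ are SPD and that $B,C$ have
full row rank. Then $T=\cA\cQ_{3,+}^{-1}$ is $(\pi/2,\varkappa^c)$-sectorial,
where $c$ is an absolute constant.
\end{Theorem}

\begin{proof}
Write $\cQ=\cQ_{3,+}$. The norms of $\cQ$, $\cQ^{-1}$, $T$ and $T^{-1}$ are
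moderate. By the Neumann series, $\|R(z)\|$ is moderate when
$|z|\le1/(2\|T^{-1}\|)$ or $|z|\ge2\|T\|$. It remains to consider $z=-\mu$, where
$\Re\mu\ge0$ and both $|\mu|$ and $1/|\mu|$ are moderate. We have
$R(z)=-\cQ(\cA+\mu\cQ)^{-1}$ and
\[
\cD^{-1/2}(\cA+\mu\cQ)\cD^{-1/2}=
\begin{pmatrix}\tilde A+\mu I&(1+\mu)\tilde B^T&0\\
\tilde B&-\mu I&(1+\mu)\tilde C^T\\0&\tilde C&\mu I\end{pmatrix}.
\]
The first and third diagonal blocks have inverses of norm at most $1/|\mu|$.
Eliminating them leaves the Schur complement $-(1+\mu)Z$, where
\[
Z=\tilde B(\tilde A+\mu I)^{-1}\tilde B^T+\frac{\mu}{1+\mu}I+\frac1\mu\tilde C^T\tilde C .
\]
The first and third terms have positive semidefinite Hermitian parts, and
$\Re\frac{\mu}{1+\mu}\ge|\mu|^2/(1+|\mu|)^2$. Hence $\|Z^{-1}\|$ is moderate, and
so is $\|R(z)\|$.
\end{proof}

\begin{Remark}
The same proof works if the $(2,2)$ block of $\cA$ is negative semidefinite and
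the $(3,3)$ block is positive semidefinite. The field of values of $T$ need not
exclude the origin. Even with exact blocks it contains the origin as soon as
$\|BA^{-1}\|\ge2$.
\end{Remark}

\begin{Theorem}\label{ThQ5}
Suppose in addition that $\widehat S-B\widehat A^{-1}B^T$ is positive
semidefinite, and let $2\pi/3<\omega<\pi$. Then $T=\cA\cQ_5^{-1}$ is
$(\omega,M)$-sectorial with $M=\varkappa^c/\cos\frac{3(\pi-\omega)}2$, where $c$
is an absolute constant.
\end{Theorem}

\begin{proof}
The block pivots of $\cQ_5$ are $\widehat A,-\widehat S,\widehat X$, so
$\|\cQ_5^{-1}\|$ is moderate. We proceed as before, and by conjugation we may
assume $t=\arg\mu\in[0,\pi-\omega]$. The Schur complement is now $-Z$, where
\[
Z=(1+\mu)^2\tilde B(\tilde A+\mu I)^{-1}\tilde B^T+\mu(I-\tilde B\tilde B^T)+\frac1\mu\tilde C^T\tilde C,
\]
and $I-\tilde B\tilde B^T$ is positive semidefinite. For $a>0$ the numbers
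$(1+\mu)^2/(a+\mu)$, $\mu$ and $1/\mu$ have arguments in $[-t,2t]$. Therefore
every unit vector $y$ satisfies
\[
\Re\big(e^{-it/2}y^*Zy\big)\ge\cos\frac{3t}2\,
\left(\frac{\|\tilde B^Ty\|^2}{\|\tilde A\|+|\mu|}+|\mu|\big(1-\|\tilde B^Ty\|^2\big)\right),
\]
which shows that $\cos(3t/2)\,\|Z^{-1}\|$ is moderate.
\end{proof}

\begin{Remark}
The angle $2\pi/3$ cannot be reduced. If all blocks are scalars, with $A=a$ and
the others equal to 1, the eigenvalues solve $\lambda^3-2\lambda^2+2\lambda=a$.
Two of them have arguments tending to $\pm2\pi/3$ as $a\to\infty$.
\end{Remark}

\section{Convergence analysis from a single right-hand side}\label{sec3}
In this section $T$ is any $(\omega,M)$-sectorial matrix with
$\pi/2\le\omega<\pi$. Note that $M\ge\kappa(T)\ge1$. We fix an integer $k\ge2$
and a number $\Gamma\ge1$, and put
\begin{equation}\label{N}
N=6(k+1)M\Gamma\ge18 .
\end{equation}
The quantities \eqref{three} do not change when $T$ is scaled, so in the proofs
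we take $\|T\|=1$. Then $\|R\|\le M$ on the set
$\mathcal C=(\CC\setminus\Sigma_\omega)\cup\{|z|\ge2\}$. In the three lemmas
below we also assume that the minimal polynomial of $T$ has degree greater than
$k$. Standard facts on subharmonic functions are taken from \cite{Ransford}.

We first construct a set $E$ on which every successful GMRES polynomial must be
small, and outside which the resolvent is controlled. For a bounded set $E$ with
at least $k+1$ points, define
\begin{align*}
\Phi_E(z)&=\max\{|p(z)|:\ p\in\PP_k,\ |p|\le1\text{ on }E\},\\
\Psi_E(z)&=\max\{|p(z)|:\ p\in\PP_k,\ |p|\le\Phi_E\text{ on }\CC\setminus\Sigma_\omega\}.
\end{align*}
Both maxima are taken over compact sets of polynomials. The two functions are
therefore continuous. They are at least 1, and they decrease when $E$ grows.

\begin{Lemma}\label{LeE}
There is a compact set $E$ which contains the eigenvalues of $T$ in its interior
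and satisfies
\begin{equation}\label{fixed}
E=\{z:\|R(z)\|\ge N\Psi_E(z)\},\qquad \dist(E,\mathcal C)\ge\frac1{2M}.
\end{equation}
\end{Lemma}

\begin{proof}
Call a bounded set $F$ with at least $k+1$ points admissible if
$\|R\|\ge N\Psi_F$ on $F$. Within distance $1/(2M)$ of $\mathcal C$ we have
$\|R\|\le2M<N$, so every admissible set keeps this distance from $\mathcal C$.

We claim that the pseudospectrum $F_s=\{\|R\|\ge1/s\}$ is admissible for small
$s>0$. It contains a disc of radius $cs^{1/m_\lambda}$ about each eigenvalue
$\lambda$, where $m_\lambda$ is the index of $\lambda$ and $c>0$ does not depend
on $s$. If $p\in\PP_k$ and $|p|\le1$ on $F_s$, Cauchy's estimates give
$p^{(j)}(\lambda)=O(s^{-j/m_\lambda})=o(1/s)$ for $j<m_\lambda$. Since
$\sum m_\lambda>k$, these values determine $p$, and its coefficients are
$o(1/s)$. Thus $\Phi_{F_s}$, and then $\Psi_{F_s}$, is $o(1/s)$ uniformly on
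compact sets. This proves the claim.

Let $E$ be the union of all admissible sets. By monotonicity $E$ is admissible.
If $\|R(z)\|\ge N\Psi_E(z)$, then $E\cup\{z\}$ is admissible as well, so
$z\in E$. This gives \eqref{fixed}, and compactness follows by continuity.
\end{proof}

Let $z_0,\dots,z_k$ be Fekete points of $E$, that is, points of $E$ maximizing
$\prod_{i<j}|z_i-z_j|$. Their Lagrange polynomials $\ell_i\in\PP_k$ satisfy
$|\ell_i|\le1$ on $E$. We define
\[
L=\Big(\sum_{i=0}^k|\ell_i|^2\Big)^{1/2},\qquad
u=\max\Big\{0,\ \log\frac{L}{e\sqrt{k+1}}\Big\},\qquad u_0=u(0).
\]
Since $\sum\ell_i=1$, the function $\log L$ is smooth. It is subharmonic and
equals $k\log|z|+O(1)$ at infinity, so $\int\Delta\log L=2\pi k$. The zeros of
each $\ell_i$ have modulus at least $1/(2M)$, and hence
\begin{equation}\label{growth}
u(z)\le u_0+k\log(1+2M|z|).
\end{equation}
Let $\ell=\ell_j$ be a Lagrange polynomial whose leading coefficient has the
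largest modulus. For $z\notin\Sigma_\omega$ we have
$|\ell_i(z)/\ell(z)|\le|z-z_j|/|z-z_i|\le1+8M$. Since $\Phi_E\le\sum|\ell_i|$ and
$|\ell|\le L$, it follows that
\begin{equation}\label{single}
1\le\Phi_E\le2N|\ell|\ \text{ on }\CC\setminus\Sigma_\omega,\qquad
2N|\ell|\le N^2e^{u}\ \text{ on }\CC .
\end{equation}
Finally, let $y_i$ be a unit right singular vector of $R(z_i)$ for its largest
singular value. If $z_i$ is an eigenvalue, let $y_i$ be a corresponding unit left
eigenvector instead.

\begin{Lemma}\label{LeTest}
If $|y_i^*b|\ge\|b\|/\Gamma$ for all $i$ and $\rho_k(b)\le\varepsilon$, where
$0<\varepsilon\le N^{-2}$, then
\begin{equation}\label{u0}
u_0\ge\tfrac12\log(1/\varepsilon)\ge\log N .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\|b\|=1$ and let $p\in\PP_k$ satisfy $p(0)=1$ and $\|r\|\le\varepsilon$,
where $r=p(T)b$. Put $\eta=\max_i|p(z_i)|$, so that $|p|\le(k+1)\eta\,\Phi_E$.
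The function
\[
x(z)=p(z)R(z)b-R(z)r
\]
is a vector polynomial of degree less than $k$. Outside $\Sigma_\omega$ its norm
is at most $M((k+1)\eta+\varepsilon)\Phi_E$. Taking inner products with unit
vectors, we conclude that its norm is at most $M((k+1)\eta+\varepsilon)\Psi_E$
everywhere. If $z_i$ is not an eigenvalue, then
$\|R(z_i)b\|\ge\|R(z_i)\|/\Gamma$, and \eqref{fixed} gives
\[
|p(z_i)|\le\Gamma\,\frac{\|x(z_i)\|+\|R(z_i)\|\varepsilon}{\|R(z_i)\|}
\le\frac{\Gamma M}{N}\big((k+1)\eta+\varepsilon\big)+\Gamma\varepsilon
\le\frac\eta6+\frac{19}{18}\Gamma\varepsilon .
\]
If $z_i$ is an eigenvalue, the same bound follows from $p(z_i)y_i^*b=y_i^*r$.
Hence $\eta\le2\Gamma\varepsilon$. Now $1=p(0)\le\sqrt{k+1}\,\eta L(0)$, so
$e^{-u_0}\le2e(k+1)\Gamma\varepsilon\le N\varepsilon\le\varepsilon^{1/2}$.
\end{proof}

Outside $E$ the resolvent is bounded by $N\Psi_E$, which may be exponentially
large in $k$. We need a polynomial that compensates for this on the set
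\[
W=\{z\in\Sigma_\omega:\ |z|\le2,\ u(z)=0\}.
\]
To obtain it from a subharmonic function, we use the one-dimensional case of the
Ohsawa--Takegoshi theorem \cite{OT}. It states that there is an absolute constant
$c_0$ such that, for every subharmonic function $V$ on $\CC$ with
$V(0)>-\infty$, some entire function $q$ satisfies
\begin{equation}\label{OT}
q(0)=1,\qquad\int_\CC\frac{|q|^2e^{-2V}}{(1+|z|^2)^2}\le c_0e^{-2V(0)} .
\end{equation}
Integrals over plane sets are taken with respect to area.

\begin{Lemma}\label{LeWeight}
Assume \eqref{u0}. Let $\Lambda\ge1$, and let $v$ be subharmonic on $\CC$ with
\begin{equation}\label{weight}
v(0)\ge0,\qquad v\le\Lambda k\log|z|+O(1)\ \text{ at infinity},\qquad
v+\log\Psi_E\le\Lambda u_0\ \text{ on }W .
\end{equation}
Then there is a polynomial $q$ with $q(0)=1$, $\|q(T)\|\le\varepsilon$ and
$\deg q\le(2\Lambda+c_1)k+1$, where $c_1$ is an absolute constant.
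\end{Lemma}

\begin{proof}
Choose $c_1\ge4$ with $18^{c_1-4}\ge\sqrt{c_0}$, and apply \eqref{OT} to
$V=v+(\Lambda+c_1)u$. Since $V\le(2\Lambda+c_1)k\log|z|+O(1)$, the finiteness of
the integral forces $q$ to be a polynomial of the stated degree. On $W$ we have
$V=v$, and therefore
\begin{equation}\label{L2}
\int_W|q|^2\Psi_E^2\le25c_0e^{-2c_1u_0}.
\end{equation}
Consider the Lipschitz functions
\[
\chi_1=\min\Big\{1,\max\Big\{0,\log\frac{e\sqrt{k+1}}{L}\Big\}\Big\},\qquad
\chi_2=\min\{1,2M\dist(z,\mathcal C)\}.
\]
Their product $\chi$ equals 1 on $E$ and vanishes outside $W$. Integration by
parts gives
\[
\int|\nabla\chi_1|^2=-\int\nabla\chi_1\cdot\nabla\log L=\int\chi_1\Delta\log L\le2\pi k .
\]
Also $\int|\nabla\chi_2|^2\le16\pi M^2$, so $\int|\nabla\chi|^2\le N^2$. Since
$\chi=1$ near the eigenvalues, the Cauchy--Pompeiu formula yields
\begin{equation}\label{CP}
q(T)=-\frac1\pi\int_{W\setminus E}\frac{\partial\chi}{\partial\bar z}\,q(z)R(z).
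\end{equation}
On $W\setminus E$ we have $\|R\|\le N\Psi_E$. By the Cauchy--Schwarz inequality,
\eqref{L2} and \eqref{u0},
\[
\|q(T)\|\le\frac{5\sqrt{c_0}}{2\pi}N^2e^{-c_1u_0}
\le\sqrt{c_0}\,e^{-(c_1-2)u_0}\le e^{-2u_0}\le\varepsilon .\qedhere
\]
\end{proof}

We can now prove the main result. It says that a misleading right-hand side must
be almost orthogonal to one of $k+1$ fixed vectors.

\begin{Theorem}\label{ThMain}
Let $T$ be $(\omega,M)$-sectorial with $\pi/2\le\omega<\pi$. Let $k\ge2$,
$\Gamma\ge1$, and let $N$ be given by \eqref{N}. There are unit vectors
$y_0,\dots,y_k$ with the following property. If some $b\ne0$ and $\varepsilon>0$
satisfy
\[
|y_i^*b|\ge\|b\|/\Gamma\quad(i=0,\dots,k),\qquad\rho_k(b)\le\varepsilon\le N^{-2},
\]
then $\varphi_K\le\varepsilon$ for an integer $K$ such that
\begin{equation}\label{K}
K\le\begin{cases}c\,k\log k,&\omega=\pi/2,\\[2pt]
c(\omega,\tau)\,k^\tau\log^2(kM),&\omega>\pi/2,\ \ \tau>3-\pi/\omega.\end{cases}
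\end{equation}
Here $c$ is an absolute constant and $c(\omega,\tau)$ depends only on $\omega$
and $\tau$.
\end{Theorem}

\begin{proof}
If the minimal polynomial has degree at most $k$, then $\varphi_k=0$. Otherwise
\eqref{u0} holds by Lemma \ref{LeTest}, and \eqref{growth} gives
\begin{equation}\label{umax}
u(z)\le(k+1)u_0\qquad\text{for }|z|\le2 .
\end{equation}
By Lemma \ref{LeWeight}, it suffices to construct a function $v$ satisfying
\eqref{weight} with a suitable $\Lambda$. We use the gluing lemma
\cite[Theorem 2.4.5]{Ransford}: if $f_1$ is subharmonic on $\CC$, $f_2$ is
subharmonic on an open set $\Omega$, and $\limsup f_2\le f_1$ at each finite
boundary point of $\Omega$, then the function equal to $\max\{f_1,f_2\}$ on
$\Omega$ and to $f_1$ elsewhere is subharmonic.

\medskip
\textbf{Case I.} $\omega=\pi/2$. Write $z^*=-\bar z$. Let $p\in\PP_k$ satisfy
$|p|\le\Phi_E$ on the closed left half-plane. The function
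$p(z)/\overline{\ell(z^*)}$ is analytic and bounded on the right half-plane, and
by \eqref{single} its modulus is at most $2N$ on the imaginary axis. The maximum
principle, \eqref{single} and \eqref{u0} give
\begin{equation}\label{mirror}
\log\Psi_E(z)\le u(z^*)+2u_0\qquad\text{for }\Re z>0 .
\end{equation}
The construction of $v$ rests on a reflection, in the spirit of polarization
arguments for harmonic measure \cite{Baernstein}. By Sard's theorem we can choose
$t_0\in(u_0,2u_0)$ so that all the numbers $t_j=2^jt_0$ are regular values of
$u$. For $t=t_j$ let
\[
\Omega_t=\{z:\ u(-|\Re z|+i\Im z)<t\}.
\]
This set is bounded, open and symmetric about the imaginary axis, and it contains
the origin. On its right half, solve the Dirichlet problem with boundary value 0
on the imaginary axis and 1 elsewhere. Odd reflection gives a harmonic function
$h_t$ on $\Omega_t$ with $|h_t|\le1$, $h_t(0)=0$, and $h_t\ge0$ for $\Re z>0$. Put
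\[
v_t=\max\{2u/t-1,\,-h_t\}\ \text{ on }\Omega_t,\qquad v_t=2u/t-1\ \text{ elsewhere}.
\]
At a boundary point with $\Re z\le0$ we have $2u/t-1=1$. At a boundary point with
$\Re z>0$ the boundary is smooth, so $-h_t$ tends to $-1\le2u/t-1$. Thus $v_t$ is
subharmonic by the gluing lemma. Moreover $v_t(0)\ge0$. On $W$ we have $v_t\le0$,
and $v_t(z)=-1$ whenever $u(z^*)\ge t$.

Let $m=\lfloor\log_2(k+1)\rfloor$ and $v=\sum_{j=0}^mt_jv_{t_j}$. For $z\in W$ we
have $u(z^*)<t_{m+1}$ by \eqref{umax}. If $t_j\le u(z^*)<t_{j+1}$, then
\[
v(z)\le-(t_0+\dots+t_j)=t_0-t_{j+1}\le t_0-u(z^*),
\]
and $v(z)\le t_0-u(z^*)$ also holds if $u(z^*)<t_0$. By \eqref{mirror},
$v+\log\Psi_E\le4u_0$ on $W$. Each term $t_jv_{t_j}$ grows like $2k\log|z|$.
Hence \eqref{weight} holds with $\Lambda=2(m+1)\ge4$, which proves the first
bound.

\medskip
\textbf{Case II.} $\omega>\pi/2$. Let $\alpha=\pi/(2(\pi-\omega))>1$. Choose
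$0<\beta<\pi/(2\omega)$ so close to $\pi/(2\omega)$ that $2-\beta/\alpha\le\tau$,
and choose $\omega'\in(\omega,\pi)$ with $\beta\omega'<\pi/2$. The sign
$\lesssim$ hides constants that depend only on these choices.

By \eqref{single} and \eqref{u0}, the function $h=\log(2N|\ell|)+u_0$ satisfies
$h\le u+3u_0$ everywhere. Outside $\overline{\Sigma}_\omega$ it is harmonic and
at least $u_0$. The map $z\mapsto(-z)^\alpha$ takes that region onto a
half-plane. Put $H(r)=h(-r)$ and $\gamma=\frac12\sin\omega$. Harnack's inequality
gives
\begin{gather}
H(r)\le\max\{r/s,s/r\}^\alpha H(s)\qquad(r,s>0),\label{H1}\\
h(z)\lesssim H(|z|)\ \text{ if }|\arg z|=\omega',\qquad
h(z)\ge H(s)/3\ \text{ if }|z+s|\le\gamma s.\label{H2}
\end{gather}
The $k$ zeros of $\ell$ lie in $|z|\le2$. Hence $H(16)-H(4)\ge k\log\frac73$, and
$H(r)\le H(4)+k\log r$ for $r\ge4$. With \eqref{H1} this gives
\begin{equation}\label{H3}
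k\lesssim H(1),\qquad H(r)\lesssim H(1)\log(1+r^\beta)\quad(r\ge1).
\end{equation}

We first bound $\Psi_E$. Let $m=\lceil\log_2(kM)\rceil$, $r_j=2^{-j}$ and
\[
F(z)=c_2\sum_{j=0}^mH(r_j)\log\big|1+(z/r_j)^\beta\big| .
\]
This function is harmonic on $\Sigma_{\omega'}$. On the closure of that sector,
$\log|1+z^\beta|\ge\cos(\beta\omega')\log(1+|z|^\beta)$. For a sufficiently large
constant $c_2$ we therefore have $h\le5u_0+F$ on $\partial\Sigma_{\omega'}$. This
follows from \eqref{growth} for $|z|\le r_m$, from \eqref{H1} and \eqref{H2} for
$r_m\le|z|\le1$, and from \eqref{H2} and \eqref{H3} for $|z|\ge1$. By \eqref{H3}
we may also assume that $F\ge k\log|z|$ on $\Sigma_{\omega'}$. If $p\in\PP_k$ and
$|p|\le\Phi_E$ outside $\Sigma_\omega$, then $\log|p|-F$ is subharmonic and
bounded above on $\Sigma_{\omega'}$, and it is at most $5u_0$ on the boundary.
Consequently
\begin{equation}\label{PsiF}
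\log\Psi_E\le5u_0+F\quad\text{on }\Sigma_\omega .
\end{equation}

Next we write $F$ as a potential. Applying Cauchy's formula on a keyhole contour
to $\beta z^{\beta-1}/(1+z^\beta)$, and integrating in $z$, we obtain
\[
\log(1+z^\beta)=\int_0^\infty\log\Big(1+\frac zt\Big)\varrho(t)\frac{dt}t,\qquad
\varrho(t)=\frac{\beta\sin(\pi\beta)\,t^\beta}{\pi|1+t^\beta e^{i\pi\beta}|^2}
\lesssim\min\{t,1/t\}^\beta .
\]
Thus $F(z)=\int_0^\infty\log|1+z/s|\,d\mu(s)$, where
$d\mu(s)=c_2\sum_jH(r_j)\varrho(s/r_j)\,ds/s$ is a finite positive measure.

We compensate for each logarithm separately. For $s>0$ let
\[
d_s=\log(1+2/s),\qquad\Lambda_s=\frac{3(d_s-\log\gamma)}{H(s)},\qquad
w_s=\Lambda_s(u+3u_0)-d_s .
\]
On the circle $|z+s|=\gamma s$, \eqref{H2} gives
$w_s\ge\Lambda_sh-d_s\ge-\log\gamma=-\log|1+z/s|$. Let $v_s=w_s$ on the closed
disc bounded by this circle, and $v_s=\max\{w_s,-\log|1+z/s|\}$ outside it. Then
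$v_s$ is continuous and subharmonic. The disc contains neither the origin nor any
point of $W$, so
\begin{equation}\label{vs}
v_s(0)\ge0,\qquad v_s\le3\Lambda_su_0-\log|1+z/s|\ \text{ on }W .
\end{equation}
We also have $-d_s\le v_s\le\Lambda_s(u+3u_0)-\log\gamma$ everywhere.

It remains to estimate $\Lambda'=\int\Lambda_s\,d\mu(s)$. In the $j$th term put
$x=\max\{s/r_j,r_j/s\}$. We have $H(s)\ge u_0$, and $H(r_j)\le(k+4)u_0$ by
\eqref{umax}. Together with \eqref{H1} this gives
$H(r_j)/H(s)\le\min\{x^\alpha,k+4\}$. Since $\alpha>\beta$,
\[
\Lambda'\lesssim(m+1)\int_1^\infty\log(kMx)\min\{x^\alpha,k+4\}\,x^{-\beta}\frac{dx}x
\lesssim k^{1-\beta/\alpha}\log^2(kM).
\]
By dominated convergence, $v=\int v_s\,d\mu(s)$ is continuous and subharmonic,
and $v\le\Lambda'k\log|z|+O(1)$ at infinity. By \eqref{PsiF} and \eqref{vs} it
satisfies \eqref{weight} with $\Lambda=3\Lambda'+5$. This proves the second bound.
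\end{proof}

\begin{Remark}\label{RePseudo}
A uniformly distributed unit vector $b$ in the complex span of the $y_i$
satisfies $|y_i^*b|<1/(k+1)$ with probability at most $k/(k+1)^2$ for each $i$.
So the hypothesis on $b$ can be met with $\Gamma=k+1$, and
$\psi_k\le\varepsilon\le(6(k+1)^2M)^{-2}$ implies $\varphi_K\le\varepsilon$ in
every dimension. Moreover, the estimate of \eqref{CP} uses only resolvent norms.
The conclusion therefore also holds for any matrix $T'$ with
$\|(zI-T')^{-1}\|\le\|R(z)\|$ for all $z$. At such tolerances, the pseudospectra
of a sectorial matrix determine its worst-case iteration count to within
\eqref{K}.
\end{Remark}

\begin{Theorem}\label{ThRandom}
Let $T\in\CC^{n\times n}$ be $(\omega,M)$-sectorial with $\pi/2\le\omega<\pi$.
Let $b=Gg$, where $G$ is a fixed nonsingular matrix and $g\in\mathbb R^n$ is
standard Gaussian. Fix $k\ge2$ and $0<\delta<1$. With probability at least
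$1-\delta$, the following implication holds for all $\varepsilon>0$, with $K$ as
in \eqref{K}:
\[
\rho_k(b)\le\varepsilon\le\frac{\delta^2}{81(k+1)^4\,n\,M^2\kappa(G)^2}
\quad\Longrightarrow\quad\varphi_K\le\varepsilon .
\]
\end{Theorem}

\begin{proof}
The vector $g/\|g\|$ is uniformly distributed on the sphere. Hence
\begin{equation}\label{slab}
\Pr\big(|x^Tg|<s\|g\|\big)\le s\sqrt n
\end{equation}
for every real unit vector $x$. The real or the imaginary part of $G^*y_i$ has
norm at least $1/(\sqrt2\|G^{-1}\|)$. It follows that $|y_i^*b|<\|b\|/\Gamma$ with
probability at most $\sqrt{2n}\,\kappa(G)/\Gamma$. We apply Theorem \ref{ThMain}
with $\Gamma=\sqrt{2n}\,(k+1)\kappa(G)/\delta$.
\end{proof}

\begin{Theorem}\label{ThSaddle}
Under the hypotheses of Theorem \ref{ThQ3}, let $n$ be the order of $\cA$. Run
right preconditioned GMRES on \eqref{system} from the zero vector, with a
standard Gaussian exact solution. There is an absolute constant $c$ such that,
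for $0<\delta<1$, each of the following statements holds with probability at
least $1-\delta$, simultaneously for all $k\ge2$.
\begin{enumerate}
\item If the run with $\cQ_{3,+}$ reduces the residual by a factor
$\varepsilon\le(\delta/(n\varkappa))^c$ in $k$ steps, then every initial residual
is reduced by this factor in $O(k\log k)$ steps.
\item Let $\widehat S-B\widehat A^{-1}B^T$ be positive semidefinite and
$\tau>3/2$. If the run with $\cQ_5$ reduces the residual by a factor
$\varepsilon\le c_\tau(\delta/(n\varkappa))^c$ in $k$ steps, then every initial
residual is reduced by this factor in $O(k^\tau\log^2(k\varkappa))$ steps. Here
$c_\tau>0$ and the implied constant depend only on $\tau$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Only $k<n$ needs to be considered, because $\varphi_n=0$. For each such $k$ apply
Theorem \ref{ThRandom} with $G=\cA$ and with $\delta/n$ in place of $\delta$. The
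first statement then follows from Theorem \ref{ThQ3}. The second follows from
Theorem \ref{ThQ5}, with $\omega>2\pi/3$ chosen so that $3-\pi/\omega<\tau$. Since
$T$ is real, the polynomials may be taken to have real coefficients.
\end{proof}

\section{Sharpness of the bounds}\label{sec4}
We now construct matrices for which a random right-hand side is as misleading as
\eqref{K} allows. They consist of a diagonal block coupled to a highly nonnormal
block of order $k$. For a typical right-hand side, GMRES can cancel the output of
the nonnormal block at the cost of $k$ further steps. For a special one it cannot.

Fix $\pi/2\le\omega<\pi$. Throughout this section $k$ is large, and a quantity is
\emph{polynomially bounded} if it is at most a fixed power of $k$. We put
\[
\beta=\frac{\pi}{2\omega}\in\Big(\frac12,1\Big],\qquad d=k^{-10},\qquad
D=d+\{z\in\Sigma_\omega:|z|<k^2\}.
\]
Let $E\subset D$ be a compact set that lies in a fixed disc and satisfies
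$\dist(E,\partial D)\ge k^{-3}$. Given distinct points
$\lambda_1,\dots,\lambda_k\in E$, with Lagrange polynomials
$\ell_j\in\PP_{k-1}$, we define
\[
P(z)=\prod_{j=1}^k\Big(1-\frac z{\lambda_j}\Big),\qquad\eta=\max_E|P|,\qquad
\Pi(z)=\prod_{j=1}^k\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j},
\]
where $\zeta=(z-d)^\beta$ and $\zeta_j=(\lambda_j-d)^\beta$. The function $\Pi$ is
analytic in $D$, continuous and bounded by 1 on $\overline D$, and its zeros are
simple and located at the $\lambda_j$. Its modulus is 1 on the two segments of
$\partial D$. On the arc of $\partial D$ its modulus is bounded below by a positive
constant, because $|\zeta|\ge k$ there.

\begin{Lemma}\label{LeEx}
Let $K\le k^2$, and suppose that $|\ell_j|\le2$ on $E$ for all $j$. Let $\sigma$
be a complex measure on $E$ such that
\begin{enumerate}
\item[(a)] $\int p\,d\sigma=p(0)$ for all $p\in\PP_K$;
\item[(b)] $\int|\Pi|\,d|\sigma|$ is polynomially bounded;
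\item[(c)] $F(z)=\int(z-x)^{-1}d\sigma(x)$ is polynomially bounded on $\partial D$.
\end{enumerate}
Then there is an $(\omega,M)$-sectorial matrix $T$ of order at most $k^3$ for which
$M$ and $1/\psi_K$ are polynomially bounded. Moreover, if $g$ is standard Gaussian,
then with probability at least $1-1/k$ both $\rho_{2k}(g)$ and $\rho_{2k}(Tg)$ are
at most $2\eta^2$.
\end{Lemma}

\begin{proof}
The nonnormal block is a quotient of a multiplication operator, as in Sarason's
work on interpolation \cite{Sarason}. For $h$ analytic in $D$ and continuous on
$\overline D$, write $[h]=(h(\lambda_1),\dots,h(\lambda_k))^T$. Give $\CC^k$ the
norm $\inf\{\|h\|_{L^2(\partial D)}:[h]=y\}$. This is a Hilbert norm, since it is a
quotient of one and point evaluations in $D$ are bounded. The operator
$J=\diag(\lambda_j)$ maps $[h]$ to $[zh]$. Hence $\|J\|\le2k^2$ and
$\|(zI-J)^{-1}\|\le1/\dist(z,D)$.

For $x\in E$ and a polynomial $p$, let
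\[
m_p(x)=\frac1{2\pi i}\oint_{\partial D}\frac{p(z)\,dz}{(z-x)\Pi(z)} .
\]
By Carath\'eodory's theorem in $\CC^{K+1}$, there are at most $2K+3$ points
$x_i\in E$ and weights $w_i$ such that
\begin{equation}\label{cara}
\sum_iw_im_p(x_i)=\int m_p\Pi\,d\sigma\quad(p\in\PP_K),\qquad
\sum_i|w_i|\le\int|\Pi|\,d|\sigma| .
\end{equation}
Let $\Delta$ be the diagonal matrix with entries $\lambda_1,\dots,\lambda_k$
followed by the $x_i$. We index its coordinates by these entries $\xi$, counted
with repetition. Let $\gamma=k^{-20}$, and let $f$ be the vector with entries 1 at
the $\lambda_j$ and $\gamma$ at the $x_i$. We take for $T$ the matrix of
\[
\begin{pmatrix}J&[1]f^T\\0&\Delta\end{pmatrix}
\]
in an orthonormal basis of the first block and the standard basis of the second.
Its order and its norm are at most $k^3$. Points outside $\Sigma_\omega$ have
distance at least $d\sin\omega$ from $D$, so $M$ is polynomially bounded. For
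$b=([h];(b_\xi))$, the second block of $p(T)b$ has entries $p(\xi)b_\xi$, and the
first block is
\begin{equation}\label{top}
[ph]+\sum_\xi f_\xi b_\xi\Big[\frac{p(z)-p(\xi)}{z-\xi}\Big].
\end{equation}

\emph{Random right-hand sides.} By \eqref{slab}, with probability at least $1-1/k$
we have $|g_{\lambda_j}|\ge k^{-4}\|g\|$ for all $j$. Since $|\lambda_j|\ge k^{-3}$,
both $b=g$ and $b=Tg$ then satisfy $|b_{\lambda_j}|\ge k^{-10}\|b\|$. Normalize
$\|b\|=1$. For $t\in\CC^k$ consider
\[
p=Ps,\qquad s(z)=P(z)+z\sum_jt_j\ell_j(z)/\lambda_j .
\]
Then $p\in\PP_{2k}$, $p(0)=1$, $s(\lambda_j)=t_j$, and
$|s-P|\le k^5\|t\|_\infty$ on $E$. The $j$th entry of \eqref{top} equals
\[
P'(\lambda_j)\Big(b_{\lambda_j}t_j+\gamma\sum_ib_{x_i}\ell_j(x_i)s(x_i)\Big).
\]
So \eqref{top} vanishes if $t$ is a fixed point of the affine map with components
$-\gamma b_{\lambda_j}^{-1}\sum_ib_{x_i}\ell_j(x_i)s(x_i)$. In the maximum norm,
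the constant term of this map is at most $2k^{-7}\eta$ and its linear part is at
most $2k^{-2}$. It therefore has a fixed point with $k^5\|t\|_\infty\le\eta$. For
this $t$ we have $|p|\le2\eta^2$ on $E$, and hence $\|p(T)b\|\le2\eta^2$.

\emph{A slow right-hand side.} Define a linear functional by
\[
Y\big([h];(b_\xi)\big)=\frac1{2\pi i}\oint_{\partial D}\frac h\Pi\,dz+\sum_\xi f_\xi m_1(\xi)b_\xi .
\]
The integral depends only on $[h]$, and $\|Y\|$ is polynomially bounded. By
\eqref{top},
\[
Y(p(T)b)=\frac1{2\pi i}\oint_{\partial D}\frac{ph}\Pi\,dz+\sum_\xi f_\xi b_\xi m_p(\xi).
\]
Choose $b_{\lambda_j}=0$, $b_{x_i}=w_i/\gamma$ and
\[
h(z)=\int\frac{\Pi(z)-\Pi(x)}{z-x}\,d\sigma(x).
\]
This function is analytic in $D$. On $\partial D$ it equals
$\Pi F-\int(z-x)^{-1}\Pi(x)\,d\sigma(x)$. By (b) and (c), $\|b\|$ is polynomially
bounded. For $p\in\PP_K$, \eqref{cara} and (a) give
\[
Y(p(T)b)=\frac1{2\pi i}\oint_{\partial D}pF\,dz=\int p\,d\sigma=p(0).
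\]
Therefore $\rho_K(b)\ge1/(\|Y\|\,\|b\|)$.
\end{proof}

\begin{Theorem}\label{ThSharp}
If $\omega=\pi/2$, let $K=\lfloor\frac12k\log k\rfloor$. If $\pi/2<\omega<\pi$, let
$K=\lfloor k^\tau\rfloor$ with a fixed $1\le\tau<3-\pi/\omega$. There is a constant
$c$ with the following property. For every $\nu\ge3$ and all sufficiently large
$k$, there is a complex $(\omega,k^c)$-sectorial matrix $T$ of order at most $k^3$
such that
\[
\Pr\big(\rho_{2k}(g)\le k^{-\nu}\text{ and }\rho_{2k}(Tg)\le k^{-\nu}\big)\ge1-\frac1k,
\qquad\psi_K\ge k^{-c},
\]
where $g$ is standard Gaussian.
\end{Theorem}

\begin{proof}
We verify the hypotheses of Lemma \ref{LeEx}, together with $2\eta^2\le k^{-\nu}$.
The powers of $k$ obtained in (b) and (c) will not depend on $\nu$.

\medskip
\textbf{Case I.} $\omega=\pi/2$. The logarithm here is the one that appears in the
theory of fast decreasing polynomials \cite{IT}. Let $s_0=\nu k^{-1}\log k$,
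$a=\tanh^2(s_0/2)$ and $E=[a,1]$. We take the Chebyshev nodes
\[
\lambda_j=a+(1-a)\sin^2\frac{(2j-1)\pi}{4k}.
\]
Then $\eta=1/\cosh(ks_0)\le2k^{-\nu}$, and Fej\'er's inequality
$\sum\ell_j^2\le2$ holds on $E$; see \cite{Rivlin}.

Let $\mathcal G$ be the Green function of the complement of $E$. Then
$\mathcal G(0,\infty)=s_0$, and $s_j=\mathcal G(-\lambda_j,\infty)$ satisfies
\[
\sinh^2\frac{s_j}2=\frac{a+\lambda_j}{1-a}=2\sinh^2\frac{s_0}2+\sin^2\frac{(2j-1)\pi}{4k}.
\]
Thus $s_j\le2s_0+\pi j/k$. The Joukowski map also gives
\[
\mathcal G(0,-\lambda_j)=\log\frac{\sinh((s_j+s_0)/2)}{\sinh((s_j-s_0)/2)}
\ge\log\frac{s_j+s_0}{s_j-s_0}\ge\frac{2s_0}{s_j}.
\]
Suppose that $q\in\PP_K$ and $|q(x)|P(-x)\le1$ on $E$. The polynomial $q(z)P(-z)$
vanishes at the points $-\lambda_j$, so the maximum principle yields
\[
\log|q(0)|\le(K+k)s_0-\sum_j\mathcal G(0,-\lambda_j)
\le s_0\Big(K+k-\big(\tfrac2\pi-o(1)\big)k\log k\Big)\le0 .
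\]
A linear functional on a real $(K+1)$-dimensional subspace of $C(E)$ can be
represented, with the same norm, by a measure with at most $K+1$ atoms
\cite[Chapter 2]{Rivlin}. We apply this to the functional $q(x)P(-x)\mapsto q(0)$
and obtain such a measure $\sigma$, satisfying (a) and
$\int P(-x)^{-1}d|\sigma|(x)\le1$. On $E$ we have
$|\Pi(x)|\le2|P(x)|/P(-x)\le2/P(-x)$, which gives (b).

Let $Q$ be the monic polynomial whose zeros are the atoms of $\sigma$. Since
$Q(0)\ne0$, (a) forces $\deg Q=K+1$, and the weights of $\sigma$ are those of
Lagrange interpolation at 0. Hence $F(z)=(1-Q(0)/Q(z))/z$. For $z\in\partial D$ and
$x\in E$ we have $|z-x|\ge(1-d/a)x$. So $|Q(0)/Q(z)|\le2$ and $|F|\le3/d$ on
$\partial D$, which is (c).

\medskip
\textbf{Case II.} $\omega>\pi/2$. Choose $\omega_0\in(\pi/2,\omega)$ so close to
$\omega$ that $\alpha=\pi/(2(\pi-\omega_0))>1$ satisfies $2-\beta/\alpha>\tau$. Let
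$E_0$ be the complement of the region $|\arg\frac z{z-1}|<\pi-\omega_0$. It is a
compact subset of $\overline\Sigma_{\omega_0}$, bounded by two circular arcs from 0
to 1. Its exterior is mapped conformally onto the exterior of the unit disc by
\[
\Xi=\frac{1+U}{1-U},\qquad U(z)=\Big(\frac z{z-1}\Big)^\alpha,
\qquad\text{and}\qquad\tanh\log|\Xi|=\frac{2\Re U}{1+|U|^2}.
\]
Let $a=(\nu k^{-1}\log k)^{1/\alpha}\ge1/k$ and $E=a+E_0$. Then
\[
s_0=\log\Xi(-a)=(2+o(1))a^\alpha=(2+o(1))\nu k^{-1}\log k .
\]
Let $\lambda_1,\dots,\lambda_k$ be Fekete points of $E$, so that $|\ell_j|\le1$ on $E$.

The Faber polynomial $q$ of degree $k-1$ for $E$ is $O(1)$ on $E$, because
$\partial E_0$ has bounded rotation \cite[Chapter I, \S6]{Gaier}. By Cauchy's
formula, $q(0)=\Xi(-a)^{k-1}+O(1/a)$, so $|q(0)|\ge k^{3\nu/2}$. Interpolating $q$
at the $\lambda_j$, we find an index $j$ with $1/|\ell_j(0)|=O(k^{1-3\nu/2})$. Since
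$P(z)=(1-z/\lambda_j)\ell_j(z)/\ell_j(0)$, we get $\eta=O(k^{2-3\nu/2})$, and hence
$2\eta^2\le k^{-\nu}$.

On the positively oriented curve $\partial E$ we take
\[
d\sigma=-\frac{\Theta(z)\,dz}{2\pi i},\qquad
\Theta(z)=\frac1z\Big(\frac{\Xi(-a)}{\Xi(z-a)}\Big)^{K+1}.
\]
Outside $E$, the only singularity of $\Theta$ is a simple pole at 0 with residue 1,
and $\Theta=O(z^{-K-2})$ at infinity. The residue theorem gives (a), and also
$F(z)=1/z-\Theta(z)$ outside $E$.

To prove (b), note that for $x\in E$ we have $|\arg(x-d)|\le\omega_0$ and
$|x-d|\ge(a-d)\sin\omega_0$. So $\Re\zeta$ is at least a constant multiple of
$a^\beta$. The Fekete points of the fixed set $E_0$ are asymptotically distributed
according to its equilibrium measure \cite[Chapter III]{ST}, which has no atoms. So
$\Re\zeta_j$ exceeds a positive constant for at least half of the indices. From
\[
1-\Big|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\Big|^2=\frac{4\,\Re\zeta\,\Re\zeta_j}{|\zeta+\bar\zeta_j|^2}
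\]
we obtain $|\Pi|\le\exp(-c_3ka^\beta)$ on $E$, with a constant $c_3>0$. Therefore
\[
\int|\Pi|\,d|\sigma|=O(1/a)\exp\big((K+1)s_0-c_3ka^\beta\big).
\]
The exponent is negative for large $k$, because $\tau-1<1-\beta/\alpha$. This proves (b).

For (c) it suffices to show that $(K+1)(s_0-\log|\Xi(z-a)|)$ is bounded above on
$\partial D$. This is clear on the arc. A point of one of the two segments has the
form $z=d-y$ with $|\arg y|=\pi-\omega$ or $y=0$. Put
\[
a_1=a-d,\qquad w_1=\frac{a_1}{1+a_1},\qquad
w=\frac{a_1+y}{1+a_1+y}=w_1+\frac{y}{(1+a_1)(1+a_1+y)},
\]
so that $U=U(z-a)=w^\alpha$. The difference $w-w_1$, and every point of the segment
from $w_1$ to $w$, has argument of modulus at most $\pi-\omega$. Since
$\alpha(\pi-\omega)<\pi/2$, the real part of the $\alpha$th power increases along
this segment. With $U_1=w_1^\alpha$ we thus have
\[
\Re U\ge U_1,\qquad\Re U\ge\cos\big(\alpha(\pi-\omega)\big)|U|,\qquad|U|\le1 .
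\]
If $\Re U\ge2U_1$, then $\log|\Xi(z-a)|\ge2U_1$. Otherwise $|U|=O(U_1)$ and
$\log|\Xi(z-a)|\ge2U_1-O(U_1^3)$. On the other hand $s_0=2U_1+O(d+U_1^3)$. Since
$K\le k^2$ and $k^2(d+U_1^3)\to0$, (c) follows.
\end{proof}

\begin{Remark}
For large $\nu$ the tolerance $k^{-\nu}$ satisfies the restriction in Theorem
\ref{ThRandom} and is smaller than $k^{-c}$. Hence neither the factor $\log k$ nor
the exponent $3-\pi/\omega$ in that theorem can be improved, even if $\varphi_K$ is
replaced by $\psi_K$.
\end{Remark}

\begin{Remark}
For these matrices a random initial guess accelerates GMRES. To solve $Tx=b$, start
from $x_0=-tg$ with $t=k\|T^{-1}\|\,\|b\|$. The initial residual is $tT(g+x/t)$, and
the law of $g+x/t$ is within $1/k$ of that of $g$ in total variation. With
probability at least $1-2/k$ this residual is reduced by the factor $k^{-\nu}$ in
$2k$ steps. With high probability its norm exceeds $\|b\|$ only by a fixed power of
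$k$. Thus, for large $\nu$, any given system is solved in $2k$ steps to an accuracy
that requires more than $K$ steps from $x_0=0$ in the worst case.
\end{Remark}

\section{Conclusions}\label{sec5}
We have determined how much one accurate solve with a random right-hand side says
about the worst-case behaviour of GMRES for a sectorial matrix. If the resolvent is
polynomially bounded on the left half-plane, $k$ observed steps guarantee
$O(k\log k)$ steps for every right-hand side. If it is so bounded only outside a
sector of half-angle $\omega>\pi/2$, the guarantee is a power of $k$ with critical
exponent $3-\pi/\omega$. This exponent increases from 1 to 2 as $\omega$ goes from
$\pi/2$ to $\pi$. Both statements are sharp.

For double saddle point problems, the first statement supports the use of a random
solution, as in \cite{BBMH}, to assess the block triangular preconditioner. It needs
no particular scaling of the SPD approximations and no condition on the field of
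values. The bounds are asymptotic, and we have not optimized their constants or the
restriction on the tolerance.

Two questions remain open. The matrices in section \ref{sec4} are not constructed as
preconditioned saddle point matrices, and we do not know whether the bounds in
Theorem \ref{ThSaddle} are attained within that class. Our analysis also does not
cover flexible GMRES with nonlinear inner solves, which is the method used in the
experiments of \cite{BBMH}.

\end{document}
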